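# Tight Bounds for Streaming Submodular+Supermodular Maximization under a Fairness Constraint with an Oracle for the Sum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of $h=f+g$ under a fairness constraint with total budget $k$, where $f$ is monotone submodular and $g$ is monotone supermodular with total curvature at most a known $c\in(0,1)$. The algorithm reads a stream and can evaluate only the sum $h$, on elements that it holds. Suppose that $k$ is large and that the algorithm holds at most a small constant fraction of the stream. In one pass, it cannot beat the ratio $(1-c)/(1+c-c^2)$, or $(1-c)/(2-c)$ if its queries have at most $k+1$ elements. Even with $2^{\Omega(k)}$ passes, it cannot beat the root $\alpha<1-c$ of $\alpha=(1-c)(1+c\alpha+c\ln(1-\alpha))$. For memory independent of the stream length, we determine the optimal ratio at every $c$, for one or many passes, with or without the limit on query size. Three of the four matching algorithms use memory exponential in $k$. The fourth is a local search that holds $2k+1$ elements and makes polynomially many queries.

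**Key words:** submodular function; supermodular function; fairness constraint; streaming algorithm; lower bound; local search

## 1 Introduction

The limits of monotone submodular maximization are well understood. With polynomially many queries, the optimal ratio under a matroid constraint is $1-1/\mathrm e$ [1–3]. In one pass, with memory independent of the stream length $n$, it is $1/2$ [4–6]. With $k\,\mathrm{polylog}(n)$ bits it drops to about $0.3178$, already for partition matroids of rank $k$ [7].

Bai and Bilmes [8] studied sums $h=f+g$ of a submodular and a supermodular function. Let $c$ bound the total curvature of $g$, and put $\gamma=1-c$. They showed that greedy achieves $1-\mathrm e^{-\gamma}$ under a cardinality constraint and $\gamma/(1+\gamma)$ under a matroid constraint, and that polynomially many queries cannot beat $\gamma$. Results on weakly DR-submodular functions extend $1-\mathrm e^{-\gamma}$ to partition matroids [9]. These algorithms need only values of $h$. If $f$ and $g$ can be evaluated separately, the optimal ratio $\min\{1-1/\mathrm e,\gamma\}$ is attainable [10, 11]. Narang et al. [11] obtained different guarantees for these two kinds of access. A related restriction, to queries on feasible sets, is studied in Refs. [4, 5, 12].

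Zhang, Meng, Du, and Zhou [13] considered such sums under the fairness constraint of Ref. [14]. Their greedy algorithm has ratio $\gamma/(1+\gamma)$. The ratio of their one-pass algorithm approaches $\gamma^2/(1+\gamma^2)$, using a buffer whose size they do not bound. Once the curvature is supplied, all their algorithms evaluate only $h$, on sets of at most $k+1$ elements. We call such queries *short*.

We determine how far these ratios can be improved with an oracle for the sum. Define $\alpha,\beta\in(0,1)$ by

$$\alpha=\gamma\bigl(1+c\alpha+c\ln(1-\alpha)\bigr),\qquad \beta=\frac{(\mathrm e-1)\gamma}{1+(\mathrm e-1)\gamma}\tag{1}$$

**Table 1** Optimal ratios over all fairness constraints, up to any $\epsilon>0$, with an oracle for $h$ only and memory independent of $n$.

| Passes | Short queries | Any queries on held elements |
|---|---|---|
| One | $\dfrac{1-c}{2-c}$ | $\min\left\{\dfrac12,\dfrac{1-c}{1+c-c^2}\right\}$ |
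| Polynomial in $k$ | $\min\{\alpha,\beta\}$ | $\min\{\alpha,1-1/\mathrm e\}$ |

The hardness of $1/2$ is from Ref. [5]. All other bounds in the table are proved below.

First, we prove the lower bounds. The earlier barriers were $\min\{1/2,\gamma\}$ for one pass and $\min\{1-1/\mathrm e,\gamma\}$ for many. The short-query entries are strictly below these for every $c$. The other two are strictly below them for $c>(3-\sqrt5)/2$ and $c>0.292$, respectively. For example, at $c=1/2$ both earlier barriers equal $1/2$. The true one-pass ratios are $1/3$ and $2/5$, and both multi-pass ratios are about $0.461$.

Second, we attain $\min\{\alpha,\beta\}>1-\mathrm e^{-\gamma}$ by a local search with polynomially many queries, all on feasible sets. For $c\ge1/2$, this is optimal even among algorithms that hold $\Omega(n)$ elements and make $2^{\Omega(k)}$ passes, with small enough hidden constants. Finally, we attain the other three entries with memory exponential in $k$, which shows that the lower bounds are exact.

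Section 2 defines the model. Section 3 proves the lower bounds, Sections 4 and 5 give the algorithms, and Section 6 concludes.

## 2 Preliminary

The ground set $E$ has $n$ elements and is partitioned into groups $E_1,\dots,E_l$. The groups have integer budgets $1\le k_j\le|E_j|$ with sum $k$. A set $S$ is *feasible* if $|S\cap E_j|\le k_j$ for all $j$, and a *base* if equality holds for all $j$. OPT is the largest value of $h$ on a feasible set. The constraint is *proportional* if $k$ divides $n$ and $|E_j|=k_jn/k$ for all $j$. This includes the cardinality case $l=1$.

We write $h(S|T)=h(S\cup T)-h(T)$, $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$, and $z^+=\max\{z,0\}$.

**Definition 1** Fix $c\in(0,1)$ and $\gamma=1-c$. The class $\mathcal B_c$ consists of the sums $h=f+g$ in which $f$ and $g$ are monotone and vanish at $\varnothing$, $f$ is submodular, $g$ is supermodular, and $g(u)\ge\gamma\,g(u|E-u)$ for all $u$.

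The last condition says that $g$ has total curvature at most $c$. We use the element-store model of Ref. [5], extended to several passes.

**Definition 2** An algorithm *holding $m$ elements* maintains a set $Z$ with $|Z|\le m$, initially empty. In each step an element $u$ arrives. The algorithm may query $h$ on any subsets of $Z+u$, and then replaces $Z$ by a subset of $Z+u$. It finally outputs a feasible set $X\subseteq Z$. It knows $c$ and the constraint, and it may be randomized. Its computation and other memory are unrestricted.

**Lemma 1** Let $h\in\mathcal B_c$, $S\subseteq T$, and $u\notin S$. Then

$$g(u)\le g(u|S)\le g(u)/\gamma,\qquad f(u|T)+g(u)\le h(u|S)\le h(u)/\gamma\tag{2}$$

For a set $O$, put $F=f(O)$ and $L=\sum_{o\in O}g(o)$. Then

$$F+L\le h(O)\le F+L/\gamma\tag{3}$$

**Proof** Supermodularity gives $g(u)\le g(u|S)\le g(u|E-u)\le g(u)/\gamma$. Submodularity and monotonicity give $f(u|T)\le f(u|S)\le f(u)$. These prove Formula (2). Adding the elements of $O$ one at a time proves Formula (3). ■

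Let $\lambda(\tau)=1-c(\tau-1+\mathrm e^{-\tau})$, which decreases from $1$ to $-\infty$ on $[0,\infty)$. The equation for $\alpha$ says that $\alpha=1-\mathrm e^{-\tau}$ at the unique $\tau$ with $\gamma\lambda(\tau)=1-\mathrm e^{-\tau}$. Hence $\alpha<\gamma$, and

$$1-\mathrm e^{-\tau}\le\alpha\iff\gamma\lambda(\tau)\ge1-\mathrm e^{-\tau}\tag{4}$$

## 3 Lower Bounds

We hide a base of *red* elements among *blue* ones. Planted solutions go back to Ref. [1], and a hidden supermodular bonus is used in Ref. [8]. The additional idea here is a cancellation. The submodular gain of a blue element drops by $c$ exactly when its supermodular gain rises by $c$, so the sum reveals neither change.

Fix a proportional constraint and an arrival order. Split each group $E_j$ into $k_j$ blocks of size $n/k$. Each block will contain one red element. Let $\eta\in(0,1/2)$ and $r=\lceil\eta k\rceil$. The distributions below do not depend on the algorithm's coins, so by averaging it suffices to treat deterministic algorithms.

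**Lemma 2** Let $R$ consist of one independent uniform element from each block of a fixed collection of blocks. Consider the first $s_0\le pn$ steps of a deterministic algorithm holding $m\le\eta n/\mathrm e^2$ elements. Suppose that its input $h_R$ agrees with a fixed function $h_0$ on every query $S$ permitted in these steps with $|S\cap R|\le r$. Then, with probability at least $1-pk\mathrm e^{-r}$, the algorithm holds at most $r$ elements of $R$ after step $s_0$.

**Proof** Run the algorithm on $h_0$. Let $Z_s$ be the set held before step $s$, and let $u_s$ be the arriving element. Neither depends on $R$. Call $s$ bad if $|(Z_s+u_s)\cap R|>r$.

At the first bad step, $u_s\in R\setminus Z_s$ and $|Z_s\cap R|=r$. A fixed set of $r+1$ elements lies in $R$ with probability at most $(k/n)^{r+1}$. Thus a bad step exists with probability at most

$$pn\binom mr\Bigl(\frac kn\Bigr)^{r+1}\le pk\Bigl(\frac{\mathrm e mk}{rn}\Bigr)^r\le pk\mathrm e^{-r}.$$

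If no step is bad, the runs on $h_R$ and $h_0$ coincide by induction. ■

Let $x$ and $y$ denote the numbers of blue and red elements of a set $S$. Both constructions use

$$g(S)=\psi(x)+y+\frac c\gamma(y-r)^+\tag{5}$$

with a positive integer $x_0$ and one of two settings:

- For unrestricted queries, $\theta=c$ and $\psi(x)=x-c\min\{x,x_0\}$.
- For short queries, $\theta=1$, $x_0=k+1$, and $\psi=0$.

The gain of a red element rises from $1$ to $1/\gamma$. The gain of a blue element rises from $\gamma$ to $1$ in the first setting and is always $0$ in the second. So $g$ satisfies Definition 1. In both settings, every set that can be queried or output satisfies

$$\psi(x)=x-\theta\min\{x,x_0\}\tag{6}$$

The one-pass instance ends with a single valuable element, as in Ref. [4].

**Theorem 1** For all $c\in(0,1)$ and $\epsilon>0$ there are $\delta>0$ and $k_0$ with the following property. Fix any proportional constraint with $k\ge k_0$ and any arrival order. For every one-pass algorithm of Definition 2 holding at most $\delta n$ elements, some $h\in\mathcal B_c$ satisfies

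$$\mathbb E\,h(X)\le\Bigl(\frac{1-c}{1+c-c^2}+\epsilon\Bigr)\mathrm{OPT}.$$

If all queries are short, the fraction can be replaced by $(1-c)/(2-c)$.

**Proof** Let $w$ be the last element of the stream. Draw $R$ as in Lemma 2 from the $k-1$ blocks that do not contain $w$, and color $R+w$ red. Take $x_0=k+1$ and

$$f(S)=\theta\min\{x_0,\;x+x_0\mathbf 1[w\in S]\}.$$

This is a truncated nonnegative modular function, so it is monotone submodular.

By Formula (6), every permitted query with $w\notin S$ and $y\le r$ has $h(S)=|S|$. Apply Lemma 2 to the first $n-1$ steps. With probability at least $1-k\mathrm e^{-r}$, the output has at most $r+1$ red elements, and then

$$h(X)\le\theta(k+1)+(1-\theta)k+(r+1)/\gamma\le k+1+(r+1)/\gamma.$$

The red base has value at least $\theta k+(k-r)/\gamma$. Hence the expected ratio is at most

$$\frac{k+1+(r+1)/\gamma}{\theta k+(k-r)/\gamma}+k\mathrm e^{-r}.$$

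As $k\to\infty$ and then $\eta\to0$, this tends to $\gamma/(1+\theta\gamma)$. Choose $\eta$ small, $k_0$ large, and $\delta=\eta/\mathrm e^2$. The settings $\theta=c$ and $\theta=1$ give the two claims. ■

**Remark 1** By Theorem 1.3 of Ref. [5], a one-pass ratio of $k/(2k-1)+\epsilon$ for monotone submodular functions under partition constraints requires holding $\Omega(n/k)$ elements. These functions belong to $\mathcal B_c$, which gives the term $1/2$ in Table 1.

A second pass would defeat this instance, because $w$ exposes the colors. We therefore spread the submodular value over all red elements.

**Theorem 2** For all $c\in(0,1)$ and $\epsilon>0$ there are $\delta>0$ and $k_0$ with the following property. Fix any proportional constraint with $k\ge k_0$ and any arrival order. For every algorithm of Definition 2 that holds at most $\delta n$ elements and makes at most $\mathrm e^{\delta k}$ passes, some $h\in\mathcal B_c$ satisfies

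$$\mathbb E\,h(X)\le\bigl(\min\{\alpha,1-1/\mathrm e\}+\epsilon\bigr)\mathrm{OPT}.$$

If all queries are short, the minimum can be replaced by $\min\{\alpha,\beta\}$.

**Proof** Draw the red set $R$ from all $k$ blocks. Fix $t>0$, with $t=1$ in the setting $\theta=1$. Put $x_0=\lfloor tk\rfloor+1$, $z_0=x_0+r$, and $K=k-r$. For integers $z\ge0$, define

$$d(z)=\theta\bigl((1+1/K)^{z_0-z}-1\bigr)^+,\qquad D(z)=\sum_{i>z}d(i).$$

Summing the geometric series gives

$$D(z)+\theta(z_0-z)^+=K\,d(z)\tag{7}$$

Define $f(S)=U(0,0)-U(x,y)$, where

$$U(x,y)=\Bigl(D(x+\min\{y,r\})+\theta(x_0-x)^+\Bigr)\min\Bigl\{1,\frac{k-y}K\Bigr\}.$$

The gain of a blue element under $f$ is

$$\Bigl(d(x+\min\{y,r\}+1)+\theta\mathbf 1[x<x_0]\Bigr)\min\Bigl\{1,\frac{k-y}K\Bigr\}.$$

The gain of a red element is $d(x+\min\{y+1,r\})$. For $y<r$ this follows from the definition of $D$, and for $y\ge r$ it follows from Formula (7) at $z=x+r$. Both gains are nonnegative and nonincreasing in $x$ and $y$. Thus $f$ is monotone submodular and $h\in\mathcal B_c$.

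By Formula (6), every permitted query or output with $y\le r$ has

$$h(S)=|S|+D(0)-D(|S|),$$

which does not depend on $R$. Take $\delta=\eta/\mathrm e^2$. By Lemma 2, with probability $1-o(1)$ as $k\to\infty$, we have $h(X)\le k+D(0)-D(k)$. On the other hand,

$$\mathrm{OPT}\ge h(R)\ge D(0)+\theta x_0+K/\gamma.$$

Let $\chi(s)=\mathrm e^s-1-s$. Let $k\to\infty$ and then $\eta\to0$. Formula (7) gives $D(0)/k\to\theta\chi(t)$ and $D(k)/k\to\theta\chi((t-1)^+)$. So our bound on the expected ratio tends to

$$\Gamma(\theta,t)=\frac{1+\theta\chi(t)-\theta\chi((t-1)^+)}{\theta(\mathrm e^t-1)+1/\gamma}.$$

We have $\Gamma(1,1)=\beta$, and $\Gamma(c,t)\to1-1/\mathrm e$ as $t\to\infty$. For $t=-\ln(1-\alpha)$, we have $\alpha\mathrm e^t=\mathrm e^t-1$, and Formula (1) gives $\alpha/\gamma=1+c\alpha-ct$. Therefore

$$\alpha\bigl(c(\mathrm e^t-1)+1/\gamma\bigr)=c\alpha\mathrm e^t+1-ct=1+c\chi(t),$$

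so $\Gamma(c,t)\le\alpha$. The bounds with $\theta=c$ also apply to short queries. Choosing $t$, then $\eta$, and then $k_0$ proves both claims. ■

**Remark 2** An offline query can be simulated by one pass. Taking $n=k^2$ shows that no offline algorithm with polynomially many short queries to $h$ beats $\min\{\alpha,\beta\}$ by a constant. Also, if positive singleton values are required, we can add a small multiple of $|S|$ to $f$ and $g$. This preserves Definition 1 and changes the ratios arbitrarily little.

## 4 Local Search Algorithm

We use the non-oblivious local search of Filmus and Ward [3], whose potential averages $h$ over random subsets with an exponential weight. Other weights appear in Refs. [7, 15]. We cap the exponential at a level determined by the curvature.

Let $\rho=\min\{\alpha,\beta\}$ and $\tau=-\ln(1-\rho)$. Since $\beta<1-1/\mathrm e$, we have $\tau<1$. Put $P=\int_0^\tau(\mathrm e^\tau-\mathrm e^t)\,dt$. Let $\omega(t)=\mathrm e^{\min\{t,\sigma\}}$, where $\sigma$ is the largest number in $[\tau,1]$ for which

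$$\int_\tau^1(\omega(t)-\mathrm e^\tau)\,dt\le\gamma P\tag{8}$$

Then $W=\int_0^1\omega(t)\,dt$ satisfies

$$\gamma\mathrm e^{-\tau}W\ge\rho\tag{9}$$

Indeed, if $\sigma=1$, then $W=\mathrm e-1$ and Formula (9) is equivalent to $\rho\le\beta$. Otherwise Formula (8) is tight, so $W=\mathrm e^\tau-cP=\mathrm e^\tau\lambda(\tau)$ and Formula (4) applies.

Let $S_t$ contain each element of $S$ independently with probability $t$, and define

$$\Phi(S)=\int_0^1\frac{\omega(t)}t\,\mathbb E\,h(S_t)\,dt.$$

For $u\notin S$,

$$\Phi(S+u)-\Phi(S)=\int_0^1\omega(t)\,\mathbb E\,h(u|S_t)\,dt\tag{10}$$

A *swap* replaces one element of a base by an element of the same group outside the base.

**Algorithm 1** Local search

```
collect any base S in one pass; X ← S;
repeat ⌈2e·k(1 + ln k)/ε⌉ + 1 times
    in one pass, estimate the change of Φ under every swap of S;
    apply the swap with the largest estimate, if a swap exists;
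    if h(S) > h(X) then X ← S;
return X
```

**Lemma 3** If a base $S$ has $h(S)<\rho\,\mathrm{OPT}$, then some swap increases $\Phi$ by at least $(\rho\,\mathrm{OPT}-h(S))/k$.

**Proof** Let $O$ be an optimal base, with $F$ and $L$ as in Lemma 1. Define

$$H(t)=\mathbb E\,h(S_t),\qquad I(t)=\mathbb E\,f(O|S_t),\qquad M(t)=\mathbb E\bigl[f(S_t|O)+g(S_t)\bigr].$$

These polynomials satisfy $H=F+M-I$, $I\ge0$, $I(0)=F$, and $M(0)=0$.

Choose a bijection $\pi:O\to S$ that preserves groups and fixes $O\cap S$. Then $o\notin S-\pi(o)$ for every $o\in O$. We have $H'(t)=\sum_{u\in S}\mathbb E\,h(u|(S-u)_t)$ and $\sum_o f(o|S_t)\ge f(O|S_t)$. Hence Formulas (2) and (10) give

$$\sum_{o\in O}\bigl(\Phi(S-\pi(o)+o)-\Phi(S)\bigr)\ge\int_0^1\omega\,(I+L-H')=WL+\int_0^1\omega\,(I+I')-\int_0^1\omega M'\tag{11}$$

Since $\omega'\le\omega$ and $\omega(1)\ge\mathrm e^\tau$, integration by parts gives

$$\int_0^1\omega\,(I+I')=\omega(1)I(1)-F+\int_0^1(\omega-\omega')I\ge\mathrm e^\tau I(1)-F.$$

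For the last integral in Formula (11), note that

$$M'(t)=\sum_{u\in S}\mathbb E\bigl[f(u|O\cup(S-u)_t)+g(u|(S-u)_t)\bigr].$$

Submodularity and Formula (2) imply $M'(t)\ge\gamma M'(t')\ge0$ whenever $t\le t'$. Let $\mu$ be the maximum of $M'$ on $[\tau,1]$. Then $M'\ge\gamma\mu$ on $[0,\tau]$, and Formula (8) gives

$$\int_0^1(\mathrm e^\tau-\omega)M'\ge\gamma\mu P-\mu\gamma P=0.$$

Thus $\int_0^1\omega M'\le\mathrm e^\tau M(1)$.

Since $M(1)-I(1)=h(S)-F$, the right side of Formula (11) is at least

$$WL+(\mathrm e^\tau-1)F-\mathrm e^\tau h(S)\ge\mathrm e^\tau\bigl(\rho(F+L/\gamma)-h(S)\bigr)\ge\rho\,\mathrm{OPT}-h(S).$$

Here we used Formulas (9) and (3). The largest of the $k$ terms on the left of Formula (11) gives the required swap. ■

**Theorem 3** For $h\in\mathcal B_c$, any fairness constraint, and $\epsilon\in(0,1)$, Algorithm 1 achieves $\mathbb E\,h(X)\ge(\min\{\alpha,\beta\}-2\epsilon)\mathrm{OPT}$. It holds $2k+1$ elements and makes $O(k\log(2k)/\epsilon)$ passes. It makes $\mathrm{poly}(n,1/\epsilon)$ queries to $h$, all on feasible sets.

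**Proof** Assume $\mathrm{OPT}>0$. To estimate the effect of replacing $s$ by $u$, draw $t$ uniformly from $[0,1]$ and put $A=(S-s)_t$. By Formula (10), $\omega(t)(h(A+u)-h(A+s))$ is an unbiased estimate. Both queried sets are feasible, so its absolute value is at most $\mathrm e\,\mathrm{OPT}$.

Average $O(k^2\epsilon^{-2}\log(2n/\epsilon))$ samples per swap. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ every estimate has error at most $\epsilon\,\mathrm{OPT}/(4k)$.

On this event, suppose that every visited base has value below $(\rho-\epsilon)\mathrm{OPT}$. By Lemma 3, each iteration increases $\Phi$ by at least $\epsilon\,\mathrm{OPT}/(2k)$. However, $\mathbb E\,h(S_t)\le\min\{1,kt\}\mathrm{OPT}$, so $0\le\Phi(S)\le\mathrm e(1+\ln k)\mathrm{OPT}$. This contradicts the number of iterations, and the ratio follows.

The algorithm holds only $S$, $X$, and the incoming element of the best swap found so far. ■

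**Remark 3** The ratio $\min\{\alpha,\beta\}$ exceeds $1-\mathrm e^{-\gamma}$. For $\beta$, this follows from $\mathrm e^\gamma<1+(\mathrm e-1)\gamma$. For $\alpha$, it follows from

$$\gamma\lambda(\gamma)-(1-\mathrm e^{-\gamma})=(1-c\gamma)(\gamma-1+\mathrm e^{-\gamma})>0.$$

**Remark 4** If $c\ge1/2$, then $\alpha\le\beta$, so Algorithm 1 also matches the bound of Theorem 2 for unrestricted queries. To see this, note that $\beta<0.463$. The function $(\mathrm e-1)(1-z)-1-(z+\ln(1-z))/2$ decreases on $[0,1/2]$ and is positive at $0.463$. Hence $\gamma\lambda(-\ln(1-\beta))<\gamma(\mathrm e-1)(1-\beta)=\beta$, and Formula (4) applies.

## 5 Streaming Algorithm

For the remaining entries of Table 1, we combine branching on marginal gains [5] with a discrete form of continuous greedy [2]. We also need to certify a supermodular gain without evaluating $g$. For this purpose, each branch keeps a long list of candidates, each with a large gain on top of its predecessors. The analysis shows that one candidate keeps almost a $\gamma$ fraction of this gain even in the presence of the optimal set.

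Let $\epsilon\in(0,1)$ and $h_{\max}=\max_u h(u)$. If $h_{\max}=0$, then $h=0$, so suppose $h_{\max}>0$. For now, assume that we know some $v\in[h_{\max},2h_{\max})$. Then $v\le2\,\mathrm{OPT}$. Set

$$\xi=\epsilon v/k,\qquad\Lambda=\{0,\xi,2\xi,\dots\}\cap[0,v/\gamma],\qquad N=k+\lceil k^2/\epsilon\rceil.$$

A *table* $T$ is a $p\times k$ array in which each cell is empty or contains an element. We also write $T$ for its set of entries. The random set $T^*$ takes the content of one uniformly random cell from each column, independently, and $T^*_{-i}$ omits column $i$. Define $\Delta_i(u,T)=\mathbb E\,h(u|T^*_{-i})$.

Let $T[t,i,u]$ be the table obtained by writing $u$ in the empty cell $(t,i)$. This operation increases $\mathbb E\,h(T^*)$ by $\Delta_i(u,T)/p$.

**Algorithm 2** Streaming with $p$ passes

```
𝒯 ← {empty table}; all lists Q(·) are empty;
for t = 1, …, p do
  for each arriving element u, with u ∈ E_j, do
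    for each T in 𝒯 before this arrival, and each empty cell (t,i) of T, do
      if u occurs in column i of T then
        add T[t,i,u] to 𝒯;
      else if u ∉ T then
        for all a, b ∈ Λ, with Q = Q(T,t,i,j,a,b), do
          if |Q| < N and Δ_i(u,T) ≥ a and h(u | T ∪ Q) ≥ b then
            append u to Q; add T[t,i,u] to 𝒯;
return the best feasible set X of elements that occur in tables
```

The *feasible-query variant* has $p=1$, skips $T$ unless $T+u$ is feasible, and omits the test involving $b$. It queries only feasible sets.

**Lemma 4** Let $O$ be feasible, with $F$ and $L$ as in Lemma 1. Put $\nu=\gamma$ for Algorithm 2 and $\nu=0$ for the variant. There are numbers $H_0=0,H_1,\dots,H_p$ such that $h(X)\ge H_p-3\epsilon v$ and

$$p(H_t-H_{t-1})\ge L+\bigl(F+\nu Lt/p-H_t\bigr)^+\qquad(1\le t\le p)\tag{12}$$

**Proof** Write $O=\{o_1,\dots,o_{k'}\}$. Starting from the empty table, we follow one table through the run, filling cell $(t,i)$ when $o_i$ arrives in pass $t$. We maintain the invariant that the entries of column $i$ belong to the group of $o_i$, occur in no other column, and are not in $O-o_i$.

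Let $T$ be our table when $o_i$ arrives. We claim that after this step, $\mathcal T$ contains a table $T[t,i,u]$ that preserves the invariant and satisfies

$$\Delta_i(u,T)\ge\Delta_i(o_i,T)-\xi\tag{13}$$

$$f(u|O\cup T)+g(u)\ge\nu g(o_i)-2\xi\tag{14}$$

If $T[t,i,o_i]$ is created, take $u=o_i$.

Otherwise $o_i\notin T$, by the invariant. Round $\Delta_i(o_i,T)$ and $g(o_i)$ down to $a,b\in\Lambda$. By Formula (2), each loses at most $\xi$, and $o_i$ passes the gain tests of the corresponding list $Q$. Hence this list is already full, say $Q=(u_1,\dots,u_N)$. Each member outside $O$ preserves the invariant and satisfies Formula (13). This settles the case $\nu=0$.

For $\nu=\gamma$, put $B_s=T\cup\{u_1,\dots,u_{s-1}\}$. The terms of the following sum are nonnegative, and they telescope:

$$\sum_{s=1}^N\bigl(f(u_s|B_s)-f(u_s|O\cup B_s)\bigr)=f(O|T)-f(O|T\cup Q)\le F\le kv\le(N-k)\xi.$$

At least $N-k$ members lie outside $O$, so one of them, $u=u_s$, has a term of at most $\xi$. By submodularity and Formula (2),

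$$f(u|O\cup T)+g(u)\ge f(u|B_s)-\xi+\gamma g(u|B_s)\ge\gamma h(u|B_s)-\xi\ge\gamma b-\xi\ge\gamma g(o_i)-2\xi.$$

This proves the claim.

Let $T_t$ be our table after pass $t$. Put $V_t=\mathbb E\,h(T_t^*)$ and $I_t=\mathbb E\,f(O|T_t^*)\ge0$. For each table $T$ followed during pass $t$, choosing the same cells gives $T^*_{-i}\subseteq T_t^*$. Moreover, $o_i\notin T^*_{-i}$. Formulas (2) and (13) therefore give

$$p(V_t-V_{t-1})\ge\sum_i\bigl(\mathbb E\,f(o_i|T_t^*)+g(o_i)-\xi\bigr)\ge I_t+L-k\xi.$$

Next, add the elements of $T_t^*$ in the order in which their cells were filled. These elements are distinct. Each increases $f(\cdot|O)+g(\cdot)$ by at least the left side of Formula (14) for its cell. Each cell is chosen with probability $1/p$, so

$$I_t=F+\mathbb E\bigl[f(T_t^*|O)+g(T_t^*)\bigr]-V_t\ge F+\nu Lt/p-V_t-2k\xi.$$

Thus $H_t=V_t+3k\xi t/p$ satisfies Formula (12). Every outcome of $T_p^*$ is feasible, so $h(X)\ge V_p=H_p-3\epsilon v$. ■

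**Theorem 4** Fix $c\in(0,1)$ and $\epsilon>0$. For $h\in\mathcal B_c$ and any fairness constraint, deterministic algorithms of Definition 2 that hold $(2k)^{O_{c,\epsilon}(k)}$ elements achieve the following ratios:

1. $(1-c)/(2-c)-\epsilon$ in one pass, querying only feasible sets;
2. $\min\{1/2,(1-c)/(1+c-c^2)\}-\epsilon$ in one pass;
3. $\min\{\alpha,1-1/\mathrm e\}-\epsilon$ in $O(1/\epsilon)$ passes.

**Proof** It suffices to prove the ratios with error $O(\epsilon)$. Let $O$ be optimal. For $p=1$, Formula (12) gives $H_1\ge L$ and $2H_1\ge F+(1+\nu)L$. By Formula (3),

$$h(O)\le\bigl(F+(1+\nu)L\bigr)+(1/\gamma-1-\nu)L\le\max\{2,\;1/\gamma+1-\nu\}\,H_1.$$

The values $\nu=0$ and $\nu=\gamma$ give the first two ratios.

For the third, put $q=p/(p+1)$ and $A_t=H_t-\gamma Lt/p$. Formula (12) gives $p(A_t-A_{t-1})\ge F+cL-A_t$. By induction, $A_s\ge(1-q^s)(F+cL)$. Using $H_t-H_{t-1}\ge L/p$ for $t>s$, we obtain

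$$H_p\ge(1-q^s)F+\bigl(1-c(s/p-1+q^s)\bigr)L\qquad(0\le s\le p).$$

Let $\rho=\min\{\alpha,1-1/\mathrm e\}$, $\tau=-\ln(1-\rho)\le1$, $p=\lceil1/\epsilon\rceil$, and $s=\lceil\tau p\rceil$. Then $q^s=\mathrm e^{-\tau}+O(\epsilon)$. Formulas (3) and (4) give

$$H_p\ge\rho F+\lambda(\tau)L-O(\epsilon)\mathrm{OPT}\ge(\rho-O(\epsilon))\mathrm{OPT}.$$

Each table has at most $pk(p+l|\Lambda|^2N)$ direct extensions, and each is obtained from the empty table by at most $pk$ extensions. Since $l\le k$ and $|\Lambda|\le1+k/(\gamma\epsilon)$, the memory bound follows.

It remains to find $v$. In the third case we spend one extra pass. In the first two we use the guessing method of Ref. [16]. Let $h'$ be the largest singleton value seen so far, including the arriving element. Maintain a copy of the algorithm for each power of two $v\in[h',2kh'/(\gamma\epsilon)]$. Start it when $v$ enters this interval, and delete it when $v$ leaves.

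There are $O(\log(2k/(\gamma\epsilon)))$ copies at a time. The copy with $v\in[h_{\max},2h_{\max})$ is started and never deleted, and we return its output. Every element that it misses has $h(u)<\gamma\epsilon v/(2k)$. By Formula (2), removing these elements from $O$ loses at most $\epsilon v/2\le\epsilon\,\mathrm{OPT}$. Applying the analysis above to the remaining set completes the proof. ■

**Remark 5** The hidden decomposition is essential to our lower bounds. Given the singleton values of $g$, replace the test involving $b$ by $g(u)\ge b$. Then Lemma 4 holds with $\nu=1$, so $H_p\ge(1-q^p)F+L$, and the earlier barriers are attained.

## 6 Conclusion

Theorems 1–4 and Remark 1 establish Table 1. With short queries to the sum and memory independent of $n$, the one-pass ratio of Ref. [13] can be raised to $(1-c)/(2-c)$ and no further. With polynomially many short queries, its offline ratio can be raised to $\min\{\alpha,\beta\}$ and no further. For large curvature, the cost of a hidden decomposition persists even with $\delta n$ held elements and $\mathrm e^{\delta k}$ passes.

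Our lower bounds do not cover separate oracles for $f$ and $g$, or offline queries on nearly all of $E$. We leave open whether polynomial memory suffices for the one-pass ratios when the number of groups is fixed, and for the unrestricted multi-pass ratio when $\beta<\alpha$.

## References

[1] G. L. Nemhauser and L. A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, *Math. Oper. Res.*, vol. 3, no. 3, pp. 177–188, 1978.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. Comput.*, vol. 40, no. 6, pp. 1740–1766, 2011.

[3] Y. Filmus and J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, *SIAM J. Comput.*, vol. 43, no. 2, pp. 514–542, 2014.

[4] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson, Beyond 1/2-approximation for submodular maximization on massive data streams, in *Proc. ICML*, 2018.

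[5] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida, Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model, arXiv:2002.05477, 2020.

[6] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, *J. ACM*, 2023.

[7] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684, 2026.

[8] W. Bai and J. Bilmes, Greed is still good: Maximizing monotone submodular+supermodular (BP) functions, in *Proc. ICML*, 2018, pp. 304–313.

[9] Q. Zhang et al., Multinoulli extension: A lossless yet effective probabilistic framework for subset selection over partition constraints, in *Proc. ICML*, 2025.

[10] M. Sviridenko, J. Vondrák, and J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.*, vol. 42, no. 4, 2017.

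[11] A. Narang, O. Sadeghi, L. J. Ratliff, M. Fazel, and J. Bilmes, Efficient interactive maximization of BP and weakly submodular objectives, arXiv:2207.03091.

[12] The origin matters: Optimal approximation for monotone submodular maximization with feasible queries, arXiv:2612.41940.

[13] Z. Zhang, K. Meng, D. Du, and Y. Zhou, Maximizing submodular+supermodular functions subject to a fairness constraint, *Tsinghua Sci. Technol.*, vol. 29, no. 1, pp. 46–55, 2024.

[14] Y. Wang, F. Fabbri, and M. Mathioudakis, Fair and representative subset selection from data streams, in *Proc. Web Conf.*, 2021, pp. 1340–1350.

[15] T. Thiery and J. Ward, Two-sided weak submodularity for matroid constrained optimization and regression, in *Proc. COLT*, 2022.

[16] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, Streaming submodular maximization: Massive data summarization on the fly, in *Proc. KDD*, 2014, pp. 671–680.
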